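# Lower bounds for the two-point gradient method in Kaczmarz type, with an application to linearized acousto-electric tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case iteration number of the two-point gradient method in Kaczmarz type. The setting is linear equations in Hilbert spaces, with quadratic penalty, constant step size, noise level $\delta$ and a source condition of order $\nu\ge0$. For one ill-posed equation whose spectrum has no large gaps, the explicit combination parameters used by Zhu, Liu and Zhong require exactly the order $\delta^{-1/(\nu+1)}$, times $\sqrt{\log(1/\delta)}$ if $\nu=0$. For every number $I\ge2$ of equations, there is a system on which they require at least Landweber's order $\delta^{-2/(2\nu+1)}$. That bound holds for all parameters in $[0,1]$ once $I$ exceeds an explicit threshold depending on the step size. It holds for all real parameters when $I\ge4$ and full projection steps are allowed. For acousto-electric tomography on a disk with two orthogonal currents, linearized at a constant conductivity, the Kaczmarz version with the explicit parameters is slower than the simultaneous version by a power of $\delta$.

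## 1. Introduction

Acousto-electric tomography (AET) perturbs an electrical measurement by ultrasound to obtain information from inside a body $\Omega$. A boundary current $f_i$ generates a potential $u_i$ through

$$-\nabla\cdot(\sigma\nabla u_i)=0\ \text{ in }\Omega,\qquad \sigma\,\partial_{\mathbf n}u_i=f_i\ \text{ on }\partial\Omega .$$

The conductivity $\sigma$ is to be found from the power densities $H_i(\sigma)=\sigma|\nabla u_i|^2$, $i=0,\dots,I-1$. See [2, 12] for uniqueness and stability, and [6] for iterative reconstruction. Each current contributes one equation, so it is natural to treat the equations cyclically.

Zhu, Liu and Zhong [16] combined the Landweber–Kaczmarz method of [9] with the two-point gradient (TPG) extrapolation of [7, 15]. For linear equations $A_ix=y_i$ and a quadratic penalty, their method reads

$$z_k=x_k+\lambda_k(x_k-x_{k-1}),\qquad x_{k+1}=z_k-\mu_kA_{[k]}^*(A_{[k]}z_k-y_{[k]}^\delta),$$

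where $[k]=k\bmod I$. They choose $\lambda_k$ by an explicit formula involving $\delta$, which we call the *noise-level rule*. Their experiments show large savings. However, their termination proof [16, Proposition 3.3] gives only $O(\delta^{-2})$ sweeps, the same bound as for $\lambda_k=0$. We ask how far this bound can be improved.

There are two classical benchmarks under a source condition of order $\nu$. Landweber iteration needs $O(\delta^{-2/(2\nu+1)})$ steps, and optimal semi-iterative methods need $O(\delta^{-1/(2\nu+1)})$ [4, 5]. Nesterov's prescribed weights for one linear equation were analyzed by Neubauer [14] and Kindermann [11].

The noise-level rule goes back to Hubmer and Ramlau [7]. At a fixed step its extrapolation vanishes as $\delta\to0$, and backtracking and adaptive alternatives have been developed [7, 8, 15]. We know of no earlier determination of its order. The closest lower bounds we know concern stochastic gradient methods, where momentum with constant parameters can fail to accelerate consistent least-squares problems [10, 13]. Our examples use a deterministic order and allow parameters that change at every step, even with knowledge of the solution.

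We prove the following for linear equations, the quadratic penalty and a constant step size.

1. **One equation.** The noise-level rule stops after $O(\delta^{-1/(\nu+1)})$ steps, with an extra factor $\sqrt{\log(1/\delta)}$ if $\nu=0$. Both orders are exact under the spectral condition (3.8). Replacing the noise level by the current residual gives $O(\delta^{-1/(2\nu+1)})$.
2. **Two or more equations.** On a suitable system, the noise-level rule needs at least $c\delta^{-2/(2\nu+1)}$ sweeps. In particular, the uniform bound $O(\delta^{-2})$ from [16] is sharp.
3. **Arbitrary parameters.** The same lower bound holds for all $\lambda_k\in[0,1]$ if $I$ is large enough for the given step size. If full projection steps are allowed, it holds for $I\ge4$ and all real $\lambda_k$.
4. **AET.** Consider two orthogonal currents on a disk, linearized at $\sigma=1$. Up to logarithms, the noise-level rule needs at least $\delta^{-4/(4\nu+3)}$ sweeps in Kaczmarz form, against $\delta^{-4/(4\nu+4)}$ steps in simultaneous form.

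These are worst-case statements: the operators are fixed, but the difficult solution depends on $\delta$.

Section 2 computes the linearized AET operators and records two facts about scalar recursions. Section 3 proves the first three results, and Section 4 treats AET.

## 2. Preliminaries

Let $\Omega$ be the unit disk, with points $\xi=\xi_1+\mathrm i\xi_2$. Take $f_0=\xi_1$ and $f_1=\xi_2$. Up to scaling, these are the domain and the first two currents of [16]. At $\sigma=1$ the potentials are $\xi_1$ and $\xi_2$.

Let $u'$ be the derivative of the first potential in a direction $\kappa$. Then $H_0'(1)\kappa=\kappa+2\partial_1u'$. The field $(\kappa,0)+\nabla u'$ is divergence free and has zero normal component. It therefore equals $(\partial_2\psi,-\partial_1\psi)$, where $\psi\in H_0^1(\Omega)$ and $\Delta\psi=\partial_2\kappa$. The second current is treated in the same way. With $\Delta_D$ the Dirichlet Laplacian, we obtain the self-adjoint operators

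$$H_0'(1)=2\partial_2\Delta_D^{-1}\partial_2-\mathrm{Id},\qquad H_1'(1)=2\partial_1\Delta_D^{-1}\partial_1-\mathrm{Id}\quad\text{on }L^2(\Omega).\tag{2.1}$$

Let $V_\ell$ consist of the polynomials of degree at most $\ell$ that are orthogonal to all polynomials of degree less than $\ell$. Let $Z_j\in V_\ell$, $0\le j\le\ell$, be the unit vector whose leading part is a positive multiple of $\xi^{\ell-j}\bar\xi^j$. These are the Zernike polynomials. Their angular frequencies are distinct, so they form an orthonormal basis of $V_\ell$. We write $x=\sum_jx^jZ_j$ and set $x^j=0$ for other indices.

**Lemma 2.1.** *Both operators in (2.1) preserve $V_\ell$. On this space $H_0'(1)=-T-P$ and $H_1'(1)=T-P$, where*

$$(Tx)^j=\tfrac12(x^{j-1}+x^{j+1}),\qquad Px=\tfrac12(x^0Z_0+x^\ell Z_\ell).$$

*In particular, $\|H_i'(1)\|\le1$.*

*Proof.* For $1\le j\le\ell$, take the polynomial $\chi$ with leading part $\xi^{\ell-j}\bar\xi^{j-1}$ that is orthogonal to lower degrees for the weight $1-|\xi|^2$. Put $\psi=(|\xi|^2-1)\chi$. Integration by parts shows that the Wirtinger derivatives $\partial\psi$ and $\bar\partial\psi$ lie in $V_\ell$ and have equal norms. Hence a positive multiple $\psi_j\in H_0^1(\Omega)$ of $\psi$ satisfies

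$$\partial\psi_j=Z_j,\qquad\bar\partial\psi_j=Z_{j-1}.$$

Set $\psi_0=\psi_{\ell+1}=0$. Since $\bar\partial Z_0=\partial Z_\ell=0$ and $\Delta=4\partial\bar\partial$, we have $4\Delta_D^{-1}\bar\partial Z_j=\psi_j$ and $4\Delta_D^{-1}\partial Z_j=\psi_{j+1}$ for all $j$. Now substitute $\partial_1=\partial+\bar\partial$ and $\partial_2=\mathrm i(\partial-\bar\partial)$ in (2.1). The resulting symmetric matrices have absolute row sums one. ∎

Next we turn to scalar recursions. If $h_+=(1-s)(h+\lambda(h-h_-))$ with $h,h_-\in\mathbb C$ and real $s,\lambda$, then expanding the squares gives

$$(1-s)|h_+-h|^2+s|h_+|^2=(1-s)\big[(1-s)\lambda^2|h-h_-|^2+s|h|^2\big].\tag{2.2}$$

For a sequence $\lambda_k\in[0,1]$, define polynomials in $s$ by

$$p_{-1}=p_0=1,\qquad\tilde p_k=p_k+\lambda_k(p_k-p_{k-1}),\qquad p_{k+1}=(1-s)\tilde p_k.$$

Also put

$$m_0=0,\qquad m_{k+1}=1+\lambda_km_k,\qquad t_k=m_0+\dots+m_k.$$

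Then $t_k\ge k$ and $t_{k+1}\le2t_k+1$.

**Lemma 2.2.** *For $0\le s\le1$ we have $|p_k|\le1$ and $|1-p_k|\le3st_k$. If $st_k\le1/12$, then $\tilde p_k\ge1/2$ and $1-p_k\ge st_k/2$.*

*Proof.* The case $s=0$ is trivial. By (2.2), $(1-s)(p_k-p_{k-1})^2+sp_k^2\le s$. Thus $|p_k|\le1$ and $|\tilde p_k|\le3$. The recursion

$$p_k-p_{k+1}=\lambda_k(p_{k-1}-p_k)+s\tilde p_k$$

gives $|p_k-p_{k-1}|\le3sm_k$, and summation gives the second bound. If $st_k\le1/12$, these bounds imply $\tilde p_l\ge1/2$ for all $l\le k$. The same recursion then gives $p_{l-1}-p_l\ge sm_l/2$ for $l\le k$. ∎

## 3. Iteration numbers of the TPG method in Kaczmarz type

We consider a system $A_ix=y_i$, $i=0,\dots,I-1$, with a solution $x^\dagger$ and data satisfying $\|y_i^\delta-y_i\|\le\delta$. The stacked operator is $\mathbf A=(A_0,\dots,A_{I-1})$.

For Hilbert data spaces, the step size of [16] at a residual $r$ with $\|r\|>\tau\delta$ is

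$$\min\{\bar\mu_0\|r\|^2/\|A_i^*r\|^2,\ \bar\mu_1\}.$$

By rescaling the operators and data we take $\bar\mu_1=1$. The following assumption makes this step size equal to one.

**Assumption 3.1.**

(i) The $A_i$ are bounded linear operators between real Hilbert spaces, and $\|A_i\|^2\le\min\{\bar\mu_0,1\}$.

(ii) The constants $\tau>1$ and $\bar\mu_0>0$ satisfy $c_1:=1-1/\tau-\bar\mu_0/2>0$.

Part (ii) is the condition of [16, Lemma 3.2] for linear operators and the penalty $\frac12\|x\|^2$.

> **Algorithm 1.** Set $x_{-1}=x_0=0$. For $k=0,1,\dots$:
>
> i) Put $d_k=x_k-x_{k-1}$, choose $\lambda_k$, and set $z_k=x_k+\lambda_kd_k$.
>
> ii) Compute $r_k=A_{[k]}z_k-y^\delta_{[k]}$.
>
> iii) If $\|r_k\|>\tau\delta$, the step is *active* and $x_{k+1}=z_k-A_{[k]}^*r_k$. Otherwise it is *idle* and $x_{k+1}=z_k$.
>
> Let $n_\delta$ be the first $n$ for which the steps $nI,\dots,nI+I-1$ are all idle, and return $x_{n_\delta I}$. If there is no such $n$, put $n_\delta=\infty$.

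The convergence theory of [7, 15, 16] rests on the coupling condition

$$(\lambda_k+\lambda_k^2)\|d_k\|^2\le c_2\|r_k\|^2\quad\text{at active steps},\tag{3.1}$$

with a fixed $c_2\in(0,2c_1)$. Fix $\alpha\ge3$, write $n=\lfloor k/I\rfloor$, and define

$$\Lambda_k(b)=\min\left\{-\frac12+\sqrt{\frac14+\frac{b^2}{\|d_k\|^2}},\ \frac n{n+\alpha}\right\}.$$

The first entry is $+\infty$ if $d_k=0$. The noise-level rule is

$$\lambda_k=\Lambda_k(\gamma\delta),\qquad\gamma=\tau\sqrt{c_2}.\tag{N}$$

It satisfies (3.1). Our lower bounds for it use only

$$0\le\lambda_k\le1,\qquad(\lambda_k+\lambda_k^2)\|d_k\|^2\le\gamma^2\delta^2,\tag{3.2}$$

so they also cover all smaller nonnegative parameters.

For a single equation $Ax=y$ we also consider the *residual rule*

$$\lambda_k=\Lambda_k(\gamma'\|Ax_k-y^\delta\|),\qquad\gamma'=\frac{\sqrt{c_2}}{1+\sqrt{c_2}}.\tag{R}$$

It satisfies (3.1) because $\|r_k\|\ge(1-\gamma')\|Ax_k-y^\delta\|$.

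For $\nu\ge0$ let

$$\mathcal M_\nu=\{(\mathbf A^*\mathbf A)^\nu w:\|w\|\le1\}.$$

Let $N_\nu(\delta)$ be the supremum of $n_\delta$ over $x^\dagger\in\mathcal M_\nu$ and all admissible data. Throughout, $\delta$ is sufficiently small and $e_k=x_k-x^\dagger$. The constants $c,C>0$ are independent of $\delta$, $k$, $x^\dagger$, the data and the parameters $\lambda_k$.

### 3.1 One equation

Let $I=1$, and suppose that $\lambda_k\in[0,1]$ satisfies (3.1). Introduce

$$D_k=\|e_k\|^2,\qquad E_k=\|Ax_k-y^\delta\|^2+\|d_k\|^2.$$

We begin with two standard computations for inertial methods; compare [1, 3, 7]. Let $k<n_\delta$. We have $\|Ax_{k+1}-y^\delta\|^2\le\|r_k\|^2-\|A^*r_k\|^2$ and $d_{k+1}=\lambda_kd_k-A^*r_k$. Hence

$$E_{k+1}\le\|r_k\|^2-2\lambda_k\langle Ad_k,r_k\rangle+\lambda_k^2\|d_k\|^2.$$

The first two terms sum to at most $\|r_k-\lambda_kAd_k\|^2=\|Ax_k-y^\delta\|^2$. Also, $\lambda_k\|d_k\|\le2\|r_k\|$ by (3.1). Thus

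$$E_{k+1}\le E_k-(1-\lambda_k^2)\|d_k\|^2,\qquad\tfrac19E_{k+1}\le\|r_k\|^2\le2E_k.\tag{3.3}$$

For the error we have

$$\|z_k-x^\dagger\|^2=D_k-\lambda_k(D_{k-1}-D_k)+(\lambda_k+\lambda_k^2)\|d_k\|^2$$

and $D_{k+1}\le\|z_k-x^\dagger\|^2-2c_1\|r_k\|^2$. Therefore

$$D_k-D_{k+1}\ge\lambda_k(D_{k-1}-D_k)+(2c_1-c_2)\|r_k\|^2.$$

This proves that $n_\delta$ is finite. Keeping the first term on the right gives the quantitative gain in the next lemma.

**Lemma 3.2.** *Let $x^\dagger\in\mathcal M_\nu$ and $\vartheta=2\nu/(2\nu+1)$. For $0\le k\le n_\delta$,*

$$D_{k-1}-D_k\ge c\,m_kE_k,\tag{3.4}$$

$$\|e_k\|\le(\|Ax_k-y^\delta\|+\delta)^\vartheta+\sqrt{6t_k}\,\delta.\tag{3.5}$$

*Moreover, for every finite interval $W$ of positive integers,*

$$\sum_{k\in W}m_k\ge\frac{|W|^2}{8(\Gamma+1)},\qquad\Gamma=\sum_{k\in W}(1-\lambda_k).\tag{3.6}$$

*Proof.* Estimate (3.4) follows by induction from the preceding inequality and (3.3), with $c=(2c_1-c_2)/9$.

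Put $S=A^*A$ and $g_k(s)=(1-p_k(s))/s$, using the parameters of the actual run. Then

$$-e_k=p_k(S)x^\dagger+g_k(S)A^*(y-y^\delta).$$

Lemma 2.2 gives $sg_k^2\le6t_k$, which bounds the second term. For the first, use

$$\|S^\nu v\|\le\|S^{\nu+1/2}v\|^\vartheta\|v\|^{1-\vartheta},\qquad v=p_k(S)w.$$

Here $\|v\|\le1$ and $\|S^{\nu+1/2}v\|=\|p_k(AA^*)y\|\le\|Ax_k-y^\delta\|+\delta$. This proves (3.5).

Finally, let $L=\lfloor|W|/(2\Gamma+2)\rfloor$. If $L=0$, then (3.6) follows from $m_k\ge1$. Otherwise, each of the last $|W|-L$ indices of $W$ satisfies

$$m_k\ge L\prod_{l=1}^L\lambda_{k-l}\ge L\Big(1-\sum_{l=1}^L(1-\lambda_{k-l})\Big).$$

Their sum is at least $L(|W|-L)-L^2\Gamma\ge L|W|/2$, and $L\ge|W|/(4\Gamma+4)$. ∎

Define

$$\Phi_\nu(\delta)=\delta^{-1/(\nu+1)}\quad(\nu>0),\qquad\Phi_0(\delta)=\delta^{-1}\sqrt{\log(1/\delta)}.$$

**Theorem 3.3.** *Let Assumption 3.1 hold with $I=1$, and let $\nu\ge0$. Then*

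$$N_\nu(\delta)\le C\Phi_\nu(\delta)\ \text{ under (N)},\qquad N_\nu(\delta)\le C\delta^{-1/(2\nu+1)}\ \text{ under (R)}.$$

*Under both rules, $\|x_{n_\delta}-x^\dagger\|\le C\delta^{2\nu/(2\nu+1)}$ for $x^\dagger\in\mathcal M_\nu$.*

*Proof.* For $\rho\in2^{\mathbb Z}$ let

$$K_\rho=\{1\le k<n_\delta:\ \rho^2/4<E_k\le\rho^2\},\qquad U_\rho=\sum_{k\in K_\rho}(D_{k-1}-D_k).$$

By (3.3), these sets are consecutive intervals, and they are empty unless $\delta/2<\rho\le4$. Also $\sum_\rho U_\rho\le1$.

Let $K_\rho=[k',k'']$. We use $D_{k'-1}\le2D_{k'}+2E_{k'}$ and $t_{k'}\le2t_{k'-1}+1$. Together with (3.4) and (3.5), they give

$$c\rho^2(t_{k''}-t_{k'-1})\le U_\rho\le D_{k'-1}\le C(\rho^{2\vartheta}+\delta^2t_{k'-1}).$$

Hence

$$t_{k''}\le(1+C\delta^2/\rho^2)\,t_{k'-1}+C\rho^{2\vartheta-2}.$$

The product of the factors $1+C\delta^2/\rho^2$ over dyadic $\rho>\delta/2$ is bounded. Since $\vartheta<1$, iteration yields

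$$t_{k''}\le C\rho^{2\vartheta-2},\qquad U_\rho\le C\rho^{2\vartheta}.\tag{3.7}$$

In particular, $|K_\rho|\le C\rho^{2\vartheta-2}$ and $t_{n_\delta}\le C\delta^{2\vartheta-2}$. Both rules give $\|Ax_{n_\delta}-y^\delta\|\le C\delta$, so (3.5) proves the error bound.

To count the steps, let $W$ consist of the last $\lceil|K_\rho|/2\rceil$ indices of $K_\rho$. Each $k\in W$ is at least $|K_\rho|/2$. The indices with $\lambda_k=k/(k+\alpha)$ therefore contribute at most $2\alpha$ to $\Gamma$.

At the other indices, $\|d_k\|^2\ge b^2/2$, where $b$ is the argument of $\Lambda_k$. Thus $\|d_k\|^2\ge c\delta^2$ under (N), and $\|d_k\|^2\ge cE_k\ge c\rho^2/4$ under (R). By (3.3),

$$\sum_{k\in W}(1-\lambda_k)\|d_k\|^2\le\rho^2.$$

Consequently $\Gamma+1\le C\rho^2/\delta^2$ under (N), and $\Gamma+1\le C$ under (R). Now (3.4) and (3.6) give

$$|K_\rho|\le C\sqrt{U_\rho}/\delta\ \text{ under (N)},\qquad|K_\rho|\le C\sqrt{U_\rho}/\rho\ \text{ under (R)}.$$

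Under (R), summing and using (3.7) gives $n_\delta\le C\delta^{\vartheta-1}$. Under (N) with $\nu>0$,

$$n_\delta\le1+C\sum_\rho\min\{\rho^{2\vartheta-2},\rho^\vartheta/\delta\}\le C\delta^{-(2-2\vartheta)/(2-\vartheta)}=C\delta^{-1/(\nu+1)}.$$

Under (N) with $\nu=0$, apply the Cauchy–Schwarz inequality to the $O(\log(1/\delta))$ nonzero terms of $\sum_\rho\sqrt{U_\rho}$. ∎

For the matching lower bound we assume that there is $q\in(0,1)$ such that

$$\text{the spectral subspace of }A^*A\text{ for }[qs,s]\text{ is nonzero for all small }s>0.\tag{3.8}$$

This includes singular values comparable to $j^{-a}$ or $e^{-aj}$ with $a>0$.

**Theorem 3.4.** *Let Assumption 3.1 and (3.8) hold with $I=1$. Every choice of parameters satisfying (3.2) has $N_\nu(\delta)\ge c\Phi_\nu(\delta)$. Hence $N_\nu(\delta)\asymp\Phi_\nu(\delta)$ under (N).*

*Proof.* We use exact data, so that $x_k=(\mathrm{Id}-p_k(S))x^\dagger$ and $z_k-x^\dagger=-\tilde p_k(S)x^\dagger$.

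Let $\nu>0$ and $s=\delta^{1/(\nu+1)}$. Take $x^\dagger=S^\nu w$, with $w$ a unit vector in the subspace (3.8). Then $\|x^\dagger\|\asymp s^\nu$ and

$$\|d_{k+1}\|\le\gamma\delta+3s\|x^\dagger\|\le C\delta.$$

At termination, $\|e_{n_\delta}\|\le\gamma\delta+\tau\delta/\sqrt{qs}=o(s^\nu)$. The iteration must therefore travel a distance $cs^\nu$, which takes at least $cs^\nu/\delta=c/s$ steps.

For $\nu=0$, put $s_j=\delta(q/36)^j$. Let $J$ be maximal with $s_J\ge\delta^{3/2}$, so $J\asymp\log(1/\delta)$. Choose unit vectors $w_j$ in the mutually orthogonal spectral subspaces for $[qs_j,s_j]$, and take

$$x^\dagger=J^{-1/2}\sum_{j=1}^Jw_j.$$

Again $\|d_k\|\le C\delta$. As long as $s_Jt_k\le1/12$, Lemma 2.2 gives $\|r_k\|\ge\frac12\sqrt{qs_J/J}>\tau\delta$.

For each $j\le J$, the run therefore reaches the first index $k_j$ with $s_jt_{k_j}\ge1/36$. Since $t_{k+1}\le3t_k$ for $k\geq1$, we have $s_jt_{k_j}\le1/12$. By Lemma 2.2, the component of $x_{k_j}$ in the $j$-th subspace has norm at least $qJ^{-1/2}/72$. For $j\ge2$, the same component of $x_{k_{j-1}}$ has norm at most

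$$3s_jt_{k_{j-1}}J^{-1/2}\le qJ^{-1/2}/144.$$

The path thus has length at least $c\sqrt J$, and $n_\delta\ge c\sqrt J/\delta$. ∎

*Remark.* Theorem 3.3 does not extend to the sparsity penalty $\frac12\|x\|_{L^2}^2+\|x\|_{L^1}$ of [16]. There the extrapolation acts on a dual iterate, and $z_k$ is obtained by soft thresholding at level one.

On a domain of measure one, take $A=\sqrt\beta\,\mathrm{Id}$ with $\beta=\min\{\bar\mu_0,1\}$, exact data and $x^\dagger\equiv2\tau\delta/\sqrt\beta$. The subgradient $1+x^\dagger$ equals $A^*w$ with $\|w\|$ bounded, which corresponds to $\nu=1/2$. Starting from zero, $z_k=0$ and $\|r_k\|=2\tau\delta$ until the threshold is crossed. By (3.1), the dual iterate moves by at most $C\delta$ per step. Thus every coupled rule needs $c\delta^{-1}$ steps, compared with $O(\delta^{-2/3})$ in Theorem 3.3.

### 3.2 Several equations

Each system below is an orthogonal sum of finite-dimensional blocks indexed by a small dyadic parameter. We place $x^\dagger$ in one block and use exact data, so the iteration stays in that block. If $\mathbf A^*\mathbf A\ge s$ on the block, then every vector in it of norm at most $s^\nu$ belongs to $\mathcal M_\nu$.

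When full projection steps are allowed, each projection can erase the preceding extrapolation exactly. This remains true for extrapolations with longer memory.

**Theorem 3.5.** *Let $\bar\mu_0\ge1$, $I\ge4$ and $m=\lfloor I/2\rfloor-1$. There is a system satisfying Assumption 3.1(i) with the following property. For every $\nu\ge0$ and small $\delta$, some $x^\dagger\in\mathcal M_\nu$ gives*

$$n_\delta\ge c\,\delta^{-2/(2\nu+1)}\tag{3.9}$$

*for every real sequence $(\lambda_k)$. The same holds if $z_k$ is any point of $x_k+\operatorname{span}\{d_k,\dots,d_{k-m+1}\}$, where $d_l=0$ for $l\le0$.*

*Proof.* Let $\varepsilon\le1/2$ be dyadic and $\varrho=1-\varepsilon$. Choose two unit vectors in $\mathbb R^2$ with inner product $\varrho^{1/4}$. Let $w_j$ be the first if $j\bmod2I<I$, and the second otherwise. The unit vectors

$$v_k=w_{2k}\otimes w_{2k+1}\otimes\dots\otimes w_{2k+2I-1}$$

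are $I$-periodic in $k$. For $|k-l|\le I/2$, the products $v_k$ and $v_l$ differ in $4|k-l|$ factors. Thus

$$\langle v_k,v_l\rangle=\varrho^{|k-l|}\qquad(|k-l|\le I/2).\tag{3.10}$$

On the span of these vectors, let $A_i$ be the orthogonal projection onto $v_i^\perp$. Then $\mathbf A^*\mathbf A\ge A_0+A_1\ge\varepsilon$, so $x^\dagger=-\varepsilon^\nu v_{-1}$ belongs to $\mathcal M_\nu$. Choose $\varepsilon\asymp\delta^{2/(2\nu+1)}$ with $\varepsilon^{\nu+1/2}>2\tau\delta$.

We claim that, for $k\le1/(2\varepsilon)$, step $k$ is active and $e_k=\varepsilon^\nu\varrho^kv_{k-1}$. Suppose the formula holds up to $k$. For $1\le l\le k$, the vector $d_l$ is a multiple of $\varrho v_{l-1}-v_{l-2}$. By (3.10), it is orthogonal to both $v_{k-1}$ and $v_k$ whenever $l\ge k-m+1$. Hence so is $z_k-x_k$. It follows that

$$\|r_k\|^2=(1-\varrho^2)\|e_k\|^2+\|z_k-x_k\|^2\ge\tfrac14\varepsilon^{2\nu+1}>\tau^2\delta^2.$$

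The step is therefore active, and

$$e_{k+1}=\langle z_k-x^\dagger,v_k\rangle v_k=\varepsilon^\nu\varrho^{k+1}v_k.$$

This proves the claim and (3.9). ∎

For shorter steps the extrapolation is no longer erased. We use instead $I$ lines on a narrow circular cone, around which the iterates circulate. Under (3.2), this circulation keeps $\lambda_k$ small. If $I$ is large, parameters near one push the iterates away from the solution.

**Theorem 3.6.** *Let $I\ge2$, $0<\beta<1$ and $\beta\le\bar\mu_0$. There is a system with $\|A_i\|^2=\beta$ such that, for every $\nu\ge0$ and small $\delta$, some $x^\dagger\in\mathcal M_\nu$ satisfies (3.9) in both of the following cases:*

*(a) for all parameters satisfying (3.2);*

*(b) for all parameters $\lambda_k\in[0,1]$, provided that*

$$(2-\beta)\cos(2\pi/I)>2(1-\beta).\tag{3.11}$$

For every $\beta$, condition (3.11) holds when $I$ is large. With $\beta=\bar\mu_0=1.8(1-1/1.05)$, the value of $\bar\mu_0$ used in [16], it holds for $I\ge21$.

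*Proof.* **Step 1: the system.** Put $\omega=2\pi/I$ and $\zeta=e^{\mathrm i\omega}$. For small dyadic $\theta$, the block is the real space $\mathbb R\times\mathbb C$. Let $\Pi_k$ be the orthogonal projection onto the line spanned by $(1,\theta\zeta^k)$, and put $A_i=\sqrt\beta(\mathrm{Id}-\Pi_i)$. Consecutive lines form an angle comparable to $\theta$, so $\mathbf A^*\mathbf A\ge c\theta^2$.

Define

$$Y_0=\frac\beta{\zeta-1+\beta},\qquad Y_1=\frac\beta{\zeta-(1-\beta)(2-\zeta^{-1})}.$$

Both denominators are nonzero, and $Y_0\ne1$. Condition (3.11) says exactly that $\operatorname{Re}Y_1>0$. Take $x^\dagger=-a_0(1,\theta Y_0)$ with $a_0=c\theta^{2\nu}$, so that $x^\dagger\in\mathcal M_\nu$.

A small constant $\varepsilon$ will be fixed below. Choose $\theta\asymp\delta^{1/(2\nu+1)}$ so that $\delta\le\varepsilon\theta a_0/2$. For small $\delta$ we have $\theta\ll\varepsilon$. Write

$$e_k=a_k(1,\theta\phi_k),\qquad s_k=1-a_{k-1}/a_k,\qquad h_k=\phi_k-Y_1\zeta^k,$$

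$$B_k^2=(1-\beta)|h_k-h_{k-1}|^2+\beta|h_k|^2.$$

Put $\chi=\sqrt{1-\beta}$ and $B_*=\max\{B_0,(2|Y_1|+1)/(1-\chi)\}$. We prove by induction, for $k\le c\theta^{-2}$, that

$$a_k\ge a_0/2,\qquad|s_k|\le\varepsilon,\qquad B_k\le B_*.\tag{3.12}$$

These bounds hold for $k=0$. They imply that $\phi_k$ and $\phi_{k-1}$ are bounded. The constants in the $O$-terms below do not depend on $\varepsilon$ or $\theta$.

**Step 2: one iteration.** Assume (3.12) and set

$$G_k=\phi_k+\lambda_k(\phi_k-\phi_{k-1})-\zeta^k.$$

Then

$$z_k-x^\dagger=a_k\big(1+\lambda_ks_k,\ \theta(\zeta^k+G_k+\lambda_ks_k\phi_{k-1})\big).$$

Its projection onto the $k$-th line is $a_k(1+O(\varepsilon))(1,\theta\zeta^k)$. The remainder is orthogonal to that line, so

$$(\mathrm{Id}-\Pi_k)(z_k-x^\dagger)=a_k\big(-\theta^2\operatorname{Re}(G_k'\zeta^{-k}),\ \theta G_k'\big),\qquad G_k'=G_k+O(\varepsilon).$$

An active step subtracts $\beta$ times this vector. An idle step requires $G_k=O(\varepsilon)$, because $\delta\le\varepsilon\theta a_k$. In both cases,

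$$\phi_{k+1}=\zeta^k+(1-\beta)G_k+O(\varepsilon),\tag{3.13}$$

$$\pi_k:=\frac{a_{k+1}}{a_k}-1=\lambda_ks_k+\theta^2\big(\beta\operatorname{Re}(G_k\zeta^{-k})+O(\varepsilon)\big),\qquad s_{k+1}=\frac{\pi_k}{1+\pi_k}.\tag{3.14}$$

By the definition of $Y_1$, equation (3.13) becomes

$$h_{k+1}=(1-\beta)\big[h_k+\lambda_k(h_k-h_{k-1})-(1-\lambda_k)Y_1(\zeta^k-\zeta^{k-1})\big]+O(\varepsilon).$$

Identity (2.2) and the triangle inequality give

$$B_{k+1}\le\chi B_k+2|Y_1|(1-\lambda_k)+O(\varepsilon)\le B_*.\tag{3.15}$$

Moreover, $|\pi_k-\lambda_ks_k|\le C_0\theta^2$ for a constant $C_0$. If $C_0\theta^2\le\varepsilon^2$, then $\pi_k\le\varepsilon+\varepsilon^2$, and hence $s_{k+1}\le\varepsilon$.

It remains to prove $s_{k+1}\ge-C\theta^2$ and to exclude an idle sweep. Indeed, this inequality gives $a_{k+1}\ge a_k/(1+C\theta^2)$, which closes the induction for $k\le c\theta^{-2}$.

**Step 3: case (a).** The second component of $d_k$ is $a_k\theta(\phi_k-\phi_{k-1}+s_k\phi_{k-1})$. Thus (3.2) gives $\lambda_k|\phi_k-\phi_{k-1}|=O(\varepsilon)$, and (3.13) reduces to

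$$\phi_{k+1}=(1-\beta)\phi_k+\beta\zeta^k+O(\varepsilon).$$

Since $\phi_0=Y_0$, it follows that $\phi_k=Y_0\zeta^k+O(\varepsilon)$. Therefore $G_k=(Y_0-1)\zeta^k+O(\varepsilon)$, and no step is idle if $\varepsilon$ is small.

For $k\ge1$ we also have $|\phi_k-\phi_{k-1}|\ge c$, so $\lambda_k=O(\varepsilon)\le1/2$. Starting from $s_0=0$, recursion (3.14) now preserves $s_k\ge-4C_0\theta^2$. This proves (a).

**Step 4: case (b).** If $\lambda_k=1$ and $h_k=h_{k-1}=0$, then $\beta G_k=2(1-\cos\omega)Y_1\zeta^k$. In general, therefore,

$$\beta\operatorname{Re}(G_k\zeta^{-k})\ge F-C_1B_k-C_1(1-\lambda_k),\qquad F=2(1-\cos\omega)\operatorname{Re}Y_1>0,$$

with $C_1$ depending only on $\beta$ and $I$. Put

$$C_2=\frac{C_1}{1-\chi},\qquad C_3=C_1+C_2B_*+2C_2|Y_1|.$$

We add to the induction the inequality

$$s_k\ge\theta^2(C_2B_k-C_3),\tag{3.16}$$

which holds at $k=0$. The function $t\mapsto t/(1+t)$ is increasing, and it equals $t+O(\theta^4)$ when $t=O(\theta^2)$. Hence (3.14) and (3.16) give

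$$\theta^{-2}s_{k+1}\ge\lambda_k(C_2B_k-C_3)+F-C_1B_k-C_1(1-\lambda_k)-O(\varepsilon).$$

Combining this with (3.15), we obtain

$$\theta^{-2}s_{k+1}-C_2B_{k+1}+C_3\ge F+(1-\lambda_k)C_2(B_*-B_k)-O(\varepsilon)\ge0$$

for small $\varepsilon$. Thus (3.16) persists, and $s_{k+1}\ge-C_3\theta^2$.

Finally, suppose that the steps $k,k+1,k+2$ are idle. By (3.13), $\phi_{k+1}=\zeta^k+O(\varepsilon)$ and $\phi_{k+2}=\zeta^{k+1}+O(\varepsilon)$. Consequently

$$|G_{k+2}|=|\zeta-1|\,|\zeta-\lambda_{k+2}|+O(\varepsilon).$$

This contradicts $G_{k+2}=O(\varepsilon)$, since $\zeta\notin[0,1]$. Condition (3.11) forces $I\ge5$, so no sweep in our range is idle. ∎

## 4. Acousto-electric tomography on a disk

We return to the operators of Lemma 2.1. The unknown $x$ now represents the perturbation $\sigma-1$. Fix $0<\beta\le\frac12\min\{\bar\mu_0,1\}$ and set $A_i=\sqrt\beta\,H_i'(1)$ for $i=0,1$.

Algorithm 1 can be applied in two ways. The *Kaczmarz version* alternates between $A_0$ and $A_1$. The *simultaneous version* uses the single operator $\mathbf A$, with noise level $\sqrt2\,\delta$. Both satisfy Assumption 3.1(i), and a sweep of the first costs as many operator evaluations as a step of the second.

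**Theorem 4.1.** *Let Assumption 3.1(ii) hold and let $\nu\ge0$. Under (N), the simultaneous version has $N_\nu(\delta)\asymp\Phi_\nu(\delta)$. For every choice of parameters satisfying (3.2), including (N), the Kaczmarz version has*

$$N_\nu(\delta)\ge c\big(\delta^2\log(1/\delta)\big)^{-2/(4\nu+3)}.$$

*Proof.* We work on $V_\ell$ for large $\ell$. All constants are independent of $\ell$.

**Step 1: the spectrum.** By Lemma 2.1, $A_0^2=R+K$ and $A_1^2=R-K$, where $R=\beta(T^2+P^2)$ and $K=\beta(TP+PT)$. In coordinates,

$$(Rx)^j=\tfrac\beta4(x^{j-2}+2x^j+x^{j+2}),\qquad Kx=\tfrac\beta4(x^1,x^0,0,\dots,0,x^\ell,x^{\ell-1}).\tag{4.1}$$

On the even and odd indices separately, $R$ is a tridiagonal Toeplitz matrix. Its smallest eigenvalue is

$$\beta\sin^2\frac{\pi}{2\lfloor\ell/2\rfloor+4}\asymp\ell^{-2}.$$

Since $\mathbf A^*\mathbf A=2R$, condition (3.8) holds. Theorems 3.3 and 3.4 prove the assertion about the simultaneous version.

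**Step 2: a smoothing estimate.** Write $|x|_{\pm1}=\|R^{\pm1/2}x\|$. These norms are dual to each other, and

$$\|x\|\le|x|_{-1},\qquad|A_i^2x|_{-1}\le C|x|_1.$$

The coordinates of $x$ with indices $0,1,\ell-1,\ell$ are bounded by $2\|Px\|+2\|Tx\|\le C|x|_1$. Since $Kx$ is supported on these indices, duality gives

$$|Kx|_{-1}\le C\|Kx\|.\tag{4.2}$$

Let $M_i=\mathrm{Id}-A_i^2$, so that $\frac12\le M_i\le1$. We have $\|(M_i^{\pm1/2}-\mathrm{Id})x\|\le C\|A_ix\|$. Thus $M_i^{\pm1/2}$ is uniformly bounded in $|\cdot|_1$, and by duality in $|\cdot|_{-1}$. For $Q=\mathrm{Id}-M_0^{1/2}M_1M_0^{1/2}$, the same estimate gives

$$\langle Qx,x\rangle=\|A_0x\|^2+\|A_1M_0^{1/2}x\|^2\asymp|x|_1^2.$$

Now $(M_1M_0)^m=M_0^{-1/2}(\mathrm{Id}-Q)^mM_0^{1/2}$, and $\|Q(\mathrm{Id}-Q)^m\|\le1/(m+1)$. Consequently

$$|M_{[k-1]}\cdots M_{[j]}g|_1\le\frac C{k-j}\,|g|_{-1}\qquad(k>j).\tag{4.3}$$

**Step 3: a slow orbit with long steps.** Let $\varrho^2$, with $\varrho>0$, be the largest eigenvalue of $M_1M_0$. The comparison of $Q$ with $R$ gives $1-\varrho\asymp\ell^{-2}$. Choose a real-valued unit eigenfunction $v_0$ and put $v_1=M_0v_0/\varrho$. Then

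$$M_0v_0=\varrho v_1,\qquad M_1v_1=\varrho v_0.$$

Set $p=(v_0+v_1)/2$ and $b=(v_0-v_1)/2$. Subtracting and adding the two equations yields

$$(1+\varrho-R)b=Kp,\qquad Rp=(1-\varrho)p-Kb.\tag{4.4}$$

The first equation and (4.2) show that $\|b\|\asymp\|Kp\|$ and $|b|_{-1}\le C\|b\|$. They also give $1=\|p+b\|\le C\|p\|$.

By (4.1), $|p^0|+|p^1|\le C\|b\|$. The second equation in (4.4), at indices $0$ and $1$, gives the same bound for $p^2$ and $p^3$. At indices $2\le j\le\ell-2$ it reads

$$p^{j+2}+p^{j-2}=2t\,p^j,\qquad t=\frac{2(1-\varrho)}\beta-1\in[-1,1].$$

This is the Chebyshev recurrence. Its solutions grow at most linearly, uniformly for $t\in[-1,1]$. Hence $|p^j|\le C\ell\|b\|$ for all $j$. We conclude that

$$\|b\|\ge c\,\ell^{-3/2},\qquad|b|_{-1}\le C\|b\|.\tag{4.5}$$

The orbit thus decays at the rate $\ell^{-2}$, although its steps have relative length at least $c\ell^{-3/2}$.

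**Step 4: the extrapolation stays small.** Take exact data and $x^\dagger=-av_0$, where $a=c\ell^{-2\nu}$ is chosen so that $x^\dagger\in\mathcal M_\nu$. Since $d_0=0$, we may assume $\lambda_0=0$.

Let $a_{-1}=a_0=a$ and $h_{-1}=h_0=0$, and define

$$a_{k+1}=\varrho\big(a_k+\lambda_k(a_k-a_{k-1})\big),\qquad h_{k+1}=M_{[k]}(h_k+g_k),$$

$$g_k=\lambda_k\big(2(-1)^ka_{k-1}b+h_k-h_{k-1}\big).$$

As long as all preceding steps are active, $e_k=a_kv_{[k]}+h_k$.

Fix a small $\varepsilon>0$ and put $\lambda_*=\varepsilon/\log\ell$. Choose $\ell$ maximal with

$$\delta^2\ell^{4\nu+3}\log\ell\le\varepsilon^2.\tag{4.6}$$

We prove by induction that step $k$ is active and $\lambda_k\le\lambda_*$ for $k\le c\ell^2$.

Suppose the steps before $k$ are active and $\lambda_j\le\lambda_*$ for $j\le k$. The scalar recursion gives $0\le a_j-a_{j+1}\le2(1-\varrho)a$. Hence $a/2\le a_j\le a$ for $j\le k+1$.

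Let $H=\max_{j\le k+1}|h_j-h_{j-1}|_{-1}$. By (4.5), $|g_j|_{-1}\le C\lambda_*(a\|b\|+H)$ for $j\le k$. Summing (4.3) over at most $c\ell^2$ indices gives

$$|h_j|_1\le C\lambda_*\log\ell\,(a\|b\|+H).$$

Since $h_{j+1}-h_j=M_{[j]}g_j-A_{[j]}^2h_j$, we obtain $H\le C\varepsilon(a\|b\|+H)$. Thus $H\le a\|b\|/4$ for small $\varepsilon$.

The increment that an active step would produce is

$$\hat d:=\lambda_kd_k-A_{[k]}^*r_k=(a_{k+1}-a_k)v_{[k+1]}-2(-1)^ka_kb+h_{k+1}-h_k.$$

By (4.5), for large $\ell$,

$$\|\hat d\|\ge a\|b\|-H-Ca\ell^{-2}\ge c\,\ell^{-2\nu-3/2}.$$

By (4.6), $\|r_k\|\ge\|\hat d\|-\gamma\delta>\tau\delta$. So step $k$ is active and $d_{k+1}=\hat d$. Finally, (3.2) and (4.6) give

$$\lambda_{k+1}\le\frac{\gamma^2\delta^2}{\|d_{k+1}\|^2}\le C\delta^2\ell^{4\nu+3}\le\frac{C\varepsilon^2}{\log\ell}\le\lambda_*.$$

This closes the induction. Hence $n_\delta\ge c\ell^2$, and (4.6) gives the stated bound. ∎

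We do not prove a matching upper bound for the Kaczmarz version in Theorem 4.1, nor that the thresholds on $I$ in Theorems 3.5 and 3.6(b) are optimal. Theorem 4.1 concerns two currents and the linearized problem. It makes no assertion about the nonlinear reconstructions from three currents reported in [16].
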